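\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ib}{\bar\imath}
\renewcommand{\Pr}{\mathbb{P}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}[prop]{Condition}
\numberwithin{equation}{section}

\title{How dependent are the empirical distribution function and the empirical autocopula of a time series?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based tests of stationarity split a time series into its empirical distribution function and its empirical autocopula, that is, into order statistics and ranks. For a random sample the two parts are independent. We determine their mutual information, with exact constants, under three kinds of serial dependence. For Gaussian series with short memory, including all stationary and invertible ARMA models, it is $(\kappa/2)\log\log n+O(1)$, where $1/(1+\kappa)$ is the relative error variance of the best interpolation of one observation from all the others. Hence the joint law of the two parts is asymptotically singular with respect to the product of its margins, unless the series is white noise. For an exponential autoregression with tail dependence coefficient $\alpha$, the mutual information is equivalent to $\frac14\{\sqrt{(1+3\alpha)/(1-\alpha)}-1\}\log n$. For a random walk with Laplace steps, it is equivalent to $\sqrt{8n/\pi}$.
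\end{abstract}

\section{Introduction}

Sklar's theorem suggests studying the marginal distribution of a time series apart from its serial dependence. \cite{BFK19} turn this idea into a test of stationarity. They compute one cumulative sum (CUSUM) statistic from empirical distribution functions (d.f.s) and another from empirical autocopulas, and they combine the two p-values. Since both ingredients come from the same data, they are resampled jointly, and their joint law is left unspecified (see Proposition~3.6 in that reference). The aim of this work is to find out how dependent the two ingredients are.

More formally, let $X_1,\dots,X_n$ be almost surely distinct, with order statistics $\bm O=(X_{(1)},\dots,X_{(n)})$ and ranks $\bm R=(R_1,\dots,R_n)$. Let $G_n$ be their empirical d.f. For an embedding dimension $2\le h\le n$, the empirical autocopula $C_n^{(h)}$ is the empirical d.f.\ of the points $(R_t,\dots,R_{t+h-1})/n$, $t\le n-h+1$. These points can be chained in only one way, because the second coordinate of each is the first coordinate of the next. Thus $C_n^{(h)}$ is equivalent to $\bm R$, just as $G_n$ is equivalent to $\bm O$. Their mutual information
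\[
I_n=I(G_n;C_n^{(h)})=I(\bm O;\bm R)
\]
therefore does not depend on $h$, and it is invariant under increasing transformations of the data.

For independent and identically distributed (i.i.d.) observations, $I_n=0$. This fact is the starting point of the theory of rank tests \citep{HS67}. We show that, under serial dependence,
\[
I_n=\begin{cases}
\frac{\kappa}{2}\log\log n+O(1) & \text{for Gaussian series with short memory},\\[2pt]
\frac14\Big(\sqrt{\frac{1+3\alpha}{1-\alpha}}-1+o(1)\Big)\log n & \text{for the tail dependent TEAR(1) model},\\[4pt]
\big(\sqrt{8/\pi}+o(1)\big)\sqrt n & \text{for the Laplace random walk}.
\end{cases}
\]
For a Gaussian AR(1) model with parameter $\beta$, for instance, $\kappa/2=\beta^2/(1-\beta^2)$. In the Gaussian case we also construct rank statistics that predict a fixed share of the sampling error of $G_n$.

Related work falls roughly into three groups. The first measures information within one of the two parts: the size or entropy of the set of rank vectors of a process \citep{RS80,BKP02}, the mutual information between order statistics of a random sample \citep{DCR20}, or the dependence between the two sorted margins of a bivariate sample \citep{BH05,JWX25}. The second concerns ranks and quantiles of i.i.d.\ Gaussian data. \cite{HNW14} approximate quadratic forms by rank statistics, and Proposition~\ref{prop:hermite} extends their idea to time series and to polynomials of growing degree. Our iterated logarithm has the same origin as the one in the expected squared Wasserstein distance of a normal sample, whose order is due to \cite{BL19} and whose constant is due to \cite{BF20}. The third group concerns the Laplace walk: \cite{Den19} computed the law of its ranks, and \cite{PT22} studied its extreme spacings. We know of no earlier determination of the growth of $I_n$ for a serially dependent model.

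Section~\ref{sec:tools} states two general tools. They are applied to Gaussian series in Section~\ref{sec:gauss} and to the two other models in Section~\ref{sec:exp}. Section~\ref{sec:illus} evaluates the constants in examples and Section~\ref{sec:conc} concludes. Auxiliary results and proofs are in the appendices.

Throughout, $\KL$ is the Kullback--Leibler divergence, $\Phi$ and $\phi$ are the standard normal d.f.\ and density, and $\|\cdot\|_p$ is the $L^p$ norm. The symbol $\lesssim$ hides a constant that depends neither on $n$ nor on running indices. We use freely the chain rule, the data processing inequality, the Donsker--Varadhan inequality and the weak lower semicontinuity of mutual information \citep[see][]{PW25}.

\section{Two general tools}
\label{sec:tools}

The first tool suits series that are not too far from a random sample. Suppose that $\bm X=(X_1,\dots,X_n)$ has a positive density $p$ with respect to $G^{\otimes n}$, for a continuous d.f.\ $G$. Let $P$ be the law of $(\bm O,\bm R)$, with margins $P_O$ and $P_R$. Let $X'_{(1)}<\dots<X'_{(n)}$, with law $Q_O$, be the order statistics of an independent random sample from $G$. Arrange them in the order of the data by setting $X_t'=X'_{(R_t)}$.

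\begin{prop}
\label{prop:identity}
If $\log p(\bm X)$ and $\log p(\bm X')$ are integrable, then
\begin{equation}
\label{eq:identity}
I_n+\KL(Q_O\otimes P_R\,\|\,P)+\KL(P_O\,\|\,Q_O)=\Ex\{\log p(\bm X)-\log p(\bm X')\}.
\end{equation}
\end{prop}

The right-hand side involves neither the density of $\bm O$, a sum of $n!$ terms, nor the rank likelihood. Each term on the left can be bounded from below by looking at a few statistics. If these lower bounds add up to the right-hand side, all of them are sharp.

The second tool applies when the spacings of the order statistics are conditionally exponential, with rates that move like a random walk. Let $\nu$ be a fixed law on $\{-2,\dots,2\}$ with mean $\mu\ge0$ and variance $\sigma^2>0$. For each $n$, let $Z_1,\dots,Z_N$, $N=N_n$, be random positive integers with $Z_1\le2$ and increments $\xi_k=Z_{k+1}-Z_k\in\{-2,\dots,2\}$. Let $\nu_k$ be the law of $\xi_k$ given $Z_1,\dots,Z_k$, and let
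\[
\theta_k=1-\sum_x\sqrt{\nu_k(x)\nu(x)}\quad(k<N),\qquad \theta_N=1,\qquad \lambda_n=\Ex\sum_{k=1}^N Z_k^{-1}.
\]

\begin{cond}
\label{cond:walk}
As $n\to\infty$, $\Ex\sum_{k=1}^N(Z_k^{-2}+\theta_k)=o(\lambda_n)$.
\end{cond}

\begin{prop}
\label{prop:channel}
Let $\Gamma_k=E_k/Z_k$, where the $E_k$ are i.i.d.\ standard exponential and independent of $\bm Z$. Under Condition~\ref{cond:walk},
\[
I(\bm Z;\bm\Gamma)\sim\frac a2\,\lambda_n,\qquad\text{where}\quad a=\tfrac12\big(\sqrt{\mu^2+4\sigma^2}-\mu\big).
\]
\end{prop}

Since $\lambda_n=\Ex\sum_k\Gamma_k$, information accumulates at a constant rate per unit of the range of the data.

\section{Gaussian time series}
\label{sec:gauss}

\begin{cond}
\label{cond:gauss}
The sequence $(X_t)_{t\in\Z}$ is stationary and Gaussian with standard normal margins. Its autocorrelations satisfy $\sum_j|j\rho_j|<\infty$, and $f(\omega)=\sum_j\rho_je^{\mathrm ij\omega}>0$ for all $\omega$.
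\end{cond}

Let $\Sigma$ be the covariance matrix of $\bm X$, let $\Omega=\Sigma^{-1}$ and $\bm Y=\Omega\bm X$, and put
\[
\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mathrm d\omega}{f(\omega)}-1 .
\]
By Kolmogorov's interpolation formula, $1/(1+\kappa)=\Var(X_0\mid X_t,\,t\ne0)$. In particular, $\kappa>0$ unless the series is white noise.

\subsection{What the ranks know about the empirical d.f.}

Let $H_k$ be the orthonormal Hermite polynomials. For $k\ge1$, let
\[
A_k=\frac1{\sqrt n}\sum_{t=1}^nH_k(X_t),\qquad
S_k=\frac1{\sqrt{nk}}\sum_{t=1}^n\{H_{k-1}(X_t)Y_t-H'_{k-1}(X_t)\}.
\]
The $A_k$ are the Hermite coefficients of the empirical process. The $S_k$ are the scores for the marginal perturbations $x\mapsto x+\delta H_{k-1}(x)$, to which ranks are insensitive. Their variances turn out to be
\[
L_k=\frac1n\sum_{s,t}\rho_{s-t}^k,\qquad J_k=\frac1k\Big(k-1+\frac1n\sum_{s,t}\Omega_{st}\rho_{s-t}^{k-1}\Big),
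\]
with $0^0=1$. Regard $M_k=A_k-S_k/J_k$ as a polynomial in $\bm X$. Let $\hat M_k$ be the rank statistic obtained by evaluating it at the normal scores $\Phi^{-1}\{R_t/(n+1)\}$. Finally, let $(A_k^*,M_k^*)$, $k\ge1$, be independent centered Gaussian pairs such that $M_k^*$ and $A_k^*-M_k^*$ are independent, with variances $L_k-1/J_k$ and $1/J_k$.

\begin{prop}
\label{prop:hermite}
Assume Condition~\ref{cond:gauss} and let $K=\lfloor\eps\log n\rfloor$ with $\eps>0$ small enough. Uniformly over all $C^2$ functions $\psi$ on $\R^{2K}$ whose partial derivatives of order at most two are bounded by one,
\[
\big|\Ex\,\psi\{(A_k,\hat M_k)_{k\le K}\}-\Ex\,\psi\{(A_k^*,M_k^*)_{k\le K}\}\big|\lesssim n^{-1/30}.
\]
\end{prop}

The ranks thus explain the share $1-1/(L_kJ_k)$ of the variance of $A_k$. For large $k$ this share is close to $\kappa/k$, which is not summable.

\subsection{The mutual information}

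The next result shows that the pairs of Proposition~\ref{prop:hermite} carry all the mutual information, up to a bounded amount.

\begin{prop}
\label{prop:gauss}
Under Condition~\ref{cond:gauss},
\[
I_n=\frac\kappa2\log\log n+O(1).
\]
Moreover, unless the series is white noise, the total variation distance between the law of $(G_n,C_n^{(h)})$ and the product of its margins tends to one.
\end{prop}

\section{Tail dependence and unit roots}
\label{sec:exp}

\subsection{An exponential autoregression}

Gaussian autocopulas have no tail dependence. A classical model that does is the TEAR(1) model \citep[see][]{LL81}. Up to scale, it is
\begin{equation}
\label{eq:tear}
X_t=B_tX_{t-1}+\eps_t,
\end{equation}
where the $B_t$ are Bernoulli with mean $\alpha\in(0,1)$, the $\eps_t$ are standard exponential, and all these variables are independent. The stationary law is exponential with rate $1-\alpha$, and the lag one autocopula has upper tail dependence coefficient $\alpha$. We start the chain at $X_0=0$, so it agrees with the stationary version from the first time that $B_t=0$.

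\begin{prop}
\label{prop:tear}
For the model~\eqref{eq:tear},
\[
I_n\sim\frac14\Bigg(\sqrt{\frac{1+3\alpha}{1-\alpha}}-1\Bigg)\log n.
\]
\end{prop}

\subsection{A random walk}

\begin{prop}
\label{prop:laplace}
Let $X_t=\eps_1+\dots+\eps_t$, where the $\eps_t$ are i.i.d.\ with density $e^{-|x|}/2$. Then $I_n\sim\sqrt{8n/\pi}$.
\end{prop}

Here the link between the two parts is explicit. Given the ranks, the $k$th spacing is exponential with rate equal to the number of steps that cross it. This number differs by at most two from $2\{k-(n-1)C_n^{(2)}(k/n,k/n)\}$. The spacings are therefore noisy readings of the diagonal section of the empirical autocopula.

\section{Illustrations}
\label{sec:illus}

Consider Models N2--N5 in the simulations of \cite{BFK19}, with normal innovations. For an AR(1) or an invertible MA(1) model with parameter $\beta$, we have $\kappa/2=\beta^2/(1-\beta^2)$. This is $4.26$ for their autoregressions ($\beta=\pm0.9$) and $1.78$ for their moving averages ($\beta=\pm0.8$).

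The dependence is already strong for low-order statistics. Since $J_2=1$, the ranks asymptotically explain the share $1-1/\sum_j\rho_j^2$ of the variance of the second sample moment. That share is $89.5\%$ for the autoregressions and $32.2\%$ for the moving averages, although ranks say nothing about the scale of the underlying law. The same holds within each of the long subsamples that a CUSUM statistic compares.

\section{Concluding remarks}
\label{sec:conc}

By Proposition~\ref{prop:gauss}, independent copies of $G_n$ and $C_n^{(h)}$ can be told apart from the true pair with vanishing error probabilities, however weak the serial correlation. This supports the practice of resampling them jointly. The statement concerns the two objects as a whole, and particular test statistics may be much less dependent.

The proofs for Section~\ref{sec:exp} use the lack of memory of the exponential law and do not cover other innovations. For a centered random walk whose steps have a smooth density $e^{-V}$, finite variance and characteristic function $\varphi$, a formal computation with Fourier modes in place of Hermite polynomials suggests that
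\[
I_n\sim\frac{\Ex(X_{(n)}-X_{(1)})}{4\pi}\int_\R\log\bigg[\frac{1-|\varphi(\omega)|^2}{|1-\varphi(\omega)|^2}\Big\{1+\frac2{\omega^2}\Ex\,V''(\eps_1)(1-\cos\omega\eps_1)\Big\}\bigg]\mathrm d\omega .
\]
This formula agrees with Proposition~\ref{prop:laplace}, but in general it is only a conjecture.

\appendix

\section{Order statistics of Gaussian time series}
\label{app:aux}

Assume Condition~\ref{cond:gauss}. The inequality of \cite{Bax63} states that, for a positive symbol with summable Fourier coefficients, the inverses of the finite Toeplitz matrices have uniformly bounded absolute row sums. Let $\Lambda$ bound those of $\Sigma$ and $\Omega$. Fix $\bar\rho\in(0,1)$ with $|\rho_j|\le\bar\rho$ for $j\ne0$.

Let $\gamma_j$ be the Fourier coefficients of the $C^1$ function $1/f$. Then $\Omega_{tt}$ is the maximum, over $\bm v$ supported in $\{1,\dots,n\}$, of $2v_t-\bm v^\top\Sigma\bm v=\gamma_0-\Var\{\sum_{s\in\Z}(v_s-\gamma_{s-t})X_s\}$. Taking $v_s=\gamma_{s-t}$ for the lower bound, we get
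\begin{equation}
\label{eq:omega}
\Omega_{tt}\le1+\kappa,\qquad \sum_{t=1}^n(1+\kappa-\Omega_{tt})\le\Lambda\sum_j|j|\gamma_j^2<\infty .
\end{equation}

Let $U_t=\Phi(X_t)$. Let $N(B)$ be the number of $U_t$ in an interval $B$, and $N(u)=N([0,u])$. Since $\Sigma\preceq\Lambda\,\mathrm{Id}$, Theorem~1 of \cite{CDP15} gives $\Ex\prod_tg_t(X_t)\le\prod_t\|g_t(X_t)\|_\Lambda$ for non-negative $g_t$. Hence $\Ex\,e^{sN(B)}\le\exp\{n|B|(e^{\Lambda s}-1)/\Lambda\}$ for all real $s$. For some $c>0$ and all $p<\infty$, it follows that
\begin{equation}
\label{eq:chernoff}
\Pr\big(\big|N(B)-n|B|\big|>y\big)\le2e^{-cy^2/(n|B|+y)},\qquad \big\|N(B)-n|B|\big\|_p\lesssim1+\sqrt{n|B|}.
\end{equation}

Put $u_i=i/(n+1)$, $x_i=\Phi^{-1}(u_i)$, $e_i=x_i-X_{(i)}$, $\ib=\min(i,n+1-i)$ and $w(u)=\min(u,1-u)$. Recall that $(\Phi^{-1})'\lesssim1/w$ and $|(\Phi^{-1})''|\lesssim1/w^2$. The letter $\Xi$ denotes random variables each of whose moments is bounded in $n$.

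\begin{prop}
\label{prop:os}
For all $p<\infty$,
\begin{equation}
\label{eq:bahadur}
e_i=\frac{N(u_i)-nu_i}{n\phi(x_i)}+\zeta_i,\qquad\|\zeta_i\|_p\lesssim\ib^{\,-2/3},\qquad\|e_i\|_p\lesssim\ib^{\,-1/2}.
\end{equation}
For each $\gamma>0$, simultaneously for all $i$,
\begin{equation}
\label{eq:envelope}
|e_i|\le\Xi\,n^\gamma\,\ib^{\,-1/2-\gamma},\qquad w(U_{(i)})\le\Xi\,\ib/n .
\end{equation}
\end{prop}

\begin{proof}
By symmetry, let $i=\ib$. We follow Bahadur's classical argument. Consider the event that $|N(u_i)-nu_i|\le i^{3/5}/2$ and that $|N(u)-N(u_i)-n(u-u_i)|\le i^{1/3}$ whenever $|u-u_i|\le i^{3/5}/n$. By~\eqref{eq:chernoff} on a grid of mesh $1/n$, its complement has probability $\lesssim\exp(-c'i^{1/15})$. On this event, for $i$ above a constant $i_0$, we have $|U_{(i)}-u_i|\le i^{3/5}/n$ and $n(u_i-U_{(i)})=N(u_i)-nu_i+O(i^{1/3})$. A Taylor expansion of $\Phi^{-1}$ then gives $|\zeta_i|\lesssim i^{-2/3}$.

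To handle the complement and the indices $i\le i_0$, it suffices that $\|e_i\|_{2p}\lesssim1$. By Gaussian concentration, $X_{(i)}$ is within $O(1)$ of its median in $L^{2p}$. The median is $x_i+O(1)$ for $i>i_0$ by the above. The same follows for $i\le i_0$ by monotonicity, as the median of $U_{(1)}$ is at least $1/(2n)$. This proves~\eqref{eq:bahadur}.

Taking $p>6$ shows that $\max_i i^{1/2}|\zeta_i|\le\Xi$. For $p>2$, increments bounded in $L^p$ by the square root of their length satisfy a maximal inequality of the same order \citep{Mor76}, so $\|\max_{j\le i}|N(u_j)-nu_j|\|_p\lesssim\sqrt i$. Summing over dyadic $i$ gives the first part of~\eqref{eq:envelope}. The second follows by summing $\Pr(U_{(i)}>yi/n)\le2e^{-c'yi}$, $y\ge2$, over $i$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Under $G^{\otimes n}$, the ranks are uniform and independent of the order statistics. Let $p_O=\mathrm dP_O/\mathrm dQ_O$ and $p_R=n!\,P_R$. The three terms on the left of~\eqref{eq:identity} are then the expectations of
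\[
\log\frac{p(\bm X)}{p_O(\bm O)p_R(\bm R)},\qquad \log\frac{p_R(\bm R)}{p(\bm X')},\qquad\log p_O(\bm O).
\]
They are finite, since $0\le\Ex\log p_O(\bm O)\le\Ex\log p(\bm X)$. Adding them gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:channel}]
Note that $a^2+a\mu=\sigma^2$, and that $\lambda_n\to\infty$ because $\theta_N=1$.

\emph{Upper bound.} Let $b=a+\mu$ and predict the rates from past spacings by
\[
\hat Z_1=1,\qquad\hat Z_{k+1}=\max\{1,\hat Z_k\exp(b/\hat Z_k-a\Gamma_k)\}.
\]
Let $r_k=\hat Z_k/Z_k$ and $g(r)=r-1-\log r$. Mutual information is at most the mean divergence of the conditional law of $\bm\Gamma$ from any fixed law. Choosing the law under which $\Gamma_k$ is exponential with rate $\hat Z_k$ given the earlier spacings, we get $I(\bm Z;\bm\Gamma)\le\sum_k\Ex\,g(r_k)$.

We bound this sum with a Lyapunov function. Let $m=(2a+\mu)(1+a)/a$. Define $v=g$ on $(0,1]$ and $v'(r)=\min(r-1,m)$ on $[1,\infty)$. Put $V_k=Z_kv(r_k)\ge0$ and
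\[
d(r)=b(r-1)v'(r)-\mu v(r),\qquad\varrho(r)=r+1/r-2=g(r)+g(1/r).
\]
For $r\le1$, we have $d(r)=ag(r)+bg(1/r)$ and $g(1/r)\ge g(r)$. For $1\le r\le1+m$, we have $d(r)=(2a+\mu)(r-1)^2/2$. For larger $r$, we have $d(r)\ge am(r-1)$. In all cases,
\begin{equation}
\label{eq:d}
d\ge(2a+\mu)g,\qquad d\ge a\varrho .
\end{equation}
Set $\xi_N=0$ and let $\Ex_k$ be the expectation given $Z_1,\dots,Z_k,\Gamma_1,\dots,\Gamma_{k-1}$. We claim that, for each $\delta\in(0,1)$, there is a constant $C_\delta$ such that
\begin{equation}
\label{eq:drift}
\Ex_kV_{k+1}-V_k\le-(1-\delta)(2a+\mu)g(r_k)+\frac{a^2+\sigma^2+\delta}{2Z_k}+C_\delta(Z_k^{-2}+\theta_k).
\end{equation}
Since $a^2+\sigma^2=a(2a+\mu)$, summing~\eqref{eq:drift} over $k$ gives the upper bound.

To prove the claim, drop the index $k$ and write $z=Z_k$. Raising $\hat Z_{k+1}$ to one cannot increase $V_{k+1}$, so
\[
V_{k+1}\le(z+\xi)v(re^\eta),\qquad\eta=(b/r-aE)/z-\log(1+\xi/z)\le b+\log3 .
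\]
The second derivative of $y\mapsto v(e^y)$ is $O(e^y)$ and tends to one as $y\to0$. Hence $v(re^\eta)=v(r)+rv'(r)\eta+T$ with $|T|\lesssim r\eta^2$. Taking expectations,
\[
\Ex_kV_{k+1}-V_k\le-d(r)+(\Ex_k\xi-\mu)\{v(r)-rv'(r)\}+O\{(1+r)|v'(r)|/z\}+\Ex_k\{(z+\xi)T\}.
\]
Here $|\Ex_k\xi-\mu|\lesssim\sqrt\theta$, $|v-rv'|\lesssim\sqrt\varrho$ and $(1+r)|v'|\lesssim\varrho+\sqrt\varrho$. Moreover, $z\Ex_k\{(z+\xi)T\}$ is always $O(1+\varrho)$, and by dominated convergence it tends to $(a^2+\sigma^2)/2$ as $(r,z,\theta)\to(1,\infty,0)$. It is therefore at most $(a^2+\sigma^2+\delta)/2+C'_\delta(\varrho+1/z+\theta)$. For $z$ above some $z_\delta$, all error terms together are thus at most $\delta a\varrho+C_\delta(z^{-2}+\theta)$, and~\eqref{eq:drift} follows from~\eqref{eq:d}.

For $z\le z_\delta$, we have $V_j=m\hat Z_j+O(1)$ for $j\in\{k,k+1\}$, and $\Ex_k\hat Z_{k+1}\le\hat Z_kz/(z+a)+O(1)$. The left side of~\eqref{eq:drift} is then at most $-(2a+\mu)r+O(1)$. As $g(r)\le r+\log z_\delta$, the claim holds after enlarging $C_\delta$.

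\emph{Lower bound.} Fix an integer $B$ and $\delta\in(0,1)$, and let $\FF_k=\sigma(Z_1,\dots,Z_k)$. Cut $\{1,\dots,N\}$ into blocks $[\tau_i,\tau_{i+1})$ as follows. Let $\tau_1=1$. With $z=Z_{\tau_i}$, let $\tau_{i+1}$ be the first $k>\tau_i$ such that $k=\tau_i+Bz$, $Z_k<z/2$ or $k=N+1$. Each block contributes at most $2B$ to $\sum_kZ_k^{-1}$. By the chain rule,
\begin{equation}
\label{eq:chain}
I(\bm Z;\bm\Gamma)=\sum_iI(\FF_{\tau_{i+1}};\bm\Gamma\mid\FF_{\tau_i}).
\end{equation}
Call a block \emph{good} if $z\ge1/\delta$ and if the sum of the $\theta_k$ over the block has conditional mean at most $\delta$ given $\FF_{\tau_i}$. By Condition~\ref{cond:walk}, the expected number of other blocks is $o(\lambda_n)$.

Condition on the past of a good block starting at $\tau$. Consider $Bz$ increments that equal $\xi_k$ as long as $k$ is in the block and $\theta_\tau+\dots+\theta_k\le\sqrt\delta$, and that are i.i.d.\ from $\nu$ afterwards. By backward induction, their law has Hellinger affinity at least $1-\sqrt\delta$ with $\nu^{\otimes Bz}$. By Markov's inequality, they agree with the $\xi_k$ on the whole block with probability at least $1-\sqrt\delta$. So, along any sequence of good blocks with $\delta\to0$, with probability tending to one the block has length $Bz$ and its increments coincide with an i.i.d.\ sample from $\nu$.

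Two facts follow. First, the conditional mean of the block's contribution to $\sum_kZ_k^{-1}$ tends to $s_B$, where $s_t=\int_0^t(1+\mu u)^{-1}\mathrm du$. Second, by Donsker's theorem, the processes
\[
z^{-1/2}(Z_{\tau+\lfloor zt\rfloor}-z-\mu zt)\quad\text{and}\quad z^{-1/2}\sum_{0\le j<zt}\{1-(z+j\mu)\Gamma_{\tau+j}\},\qquad t\in[0,B],
\]
converge jointly to $\sigma W_t$ and $W'_t+\int_0^t\sigma W_u(1+\mu u)^{-1}\mathrm du$, where $W$ and $W'$ are independent Brownian motions. Let $\iota_B$ be the mutual information between these two limits. By data processing and lower semicontinuity, each good block contributes at least $\iota_B-o(1)$ to~\eqref{eq:chain} as $\delta\to0$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\liminf I(\bm Z;\bm\Gamma)/\lambda_n\ge\iota_B/s_B$.

By the theorem of \cite{Dun70}, the mutual information in a white noise channel is half the integrated filtering error of the signal. Thus $\iota_B=\frac12\int_0^B\Pi_t(1+\mu t)^{-2}\mathrm dt$, where the Kalman--Bucy variance solves $\Pi'_t=\sigma^2-\Pi_t^2(1+\mu t)^{-2}$ with $\Pi_0=0$. As a function of $s=s_t$, the ratio $y=\Pi_t/(1+\mu t)$ solves $\mathrm dy/\mathrm ds=\sigma^2-\mu y-y^2$, so it tends to $a$. Hence $\iota_B=\frac12\int_0^{s_B}y\,\mathrm ds\sim as_B/2$ as $B\to\infty$.
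\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hermite}]
\emph{Covariances.} Gaussian integration by parts gives $\Ex(S_kF)=(nk)^{-1/2}\sum_t\Ex\{H_{k-1}(X_t)\partial_tF\}$ for polynomials $F$. Using $\Ex(Y_t\mid X_t)=X_t$, Hermite's equation and $\Ex\{H_k(X_s)\mid X_t\}=\rho_{s-t}^kH_k(X_t)$, we find
\begin{equation}
\label{eq:grad}
\sum_t\Ex(\partial_tA_k\mid X_t=x)=\sqrt{nk}\,H_{k-1}(x),\qquad\sum_t\Ex(\partial_tS_k\mid X_t=x)=\sqrt{nk}\,J_kH_{k-1}(x).
\end{equation}
Thus $\Ex(A_kS_k)=1$ and $\Var\,S_k=J_k$, while $\Var\,A_k=L_k$. Both $A_k$ and $S_k$ lie in the $k$th Wiener chaos, the latter as the divergence of a vector field in the $(k-1)$th. So $(A_k,M_k)_k$ and $(A_k^*,M_k^*)_k$ have the same covariances. The row sum bounds, the inequality $L_kJ_k\ge1$ and~\eqref{eq:omega} give
\begin{equation}
\label{eq:LJ}
L_k,J_k\in[1/\Lambda,\Lambda],\qquad L_k=1+O(\bar\rho^{\,k}),\qquad J_k=1+\frac{\kappa+O(1/n)}{k}+O(\bar\rho^{\,k}).
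\end{equation}

\emph{Derivatives.} Cauchy's estimate for the generating function, on the circle of radius $\sqrt k$, gives $|H_k(x)|\le\exp(\sqrt k|x|+k/2)$. Let $\bar X=\max(x_n,\max_t|X_t|)$ and $\Theta=K^2(1+\bar X)\exp(\sqrt K\bar X+K/2)$. For $k\le K$ and $F\in\{A_k,S_k,M_k\}$, we have on the cube $[-\bar X,\bar X]^n$ that
\begin{equation}
\label{eq:deriv}
\max_t|\partial_tF|+\|\nabla^2F\|_{\mathrm{op}}\lesssim n^{-1/2}\Theta .
\end{equation}
The variable $\bar X$ has sub-Gaussian tails above $\sqrt{2\log 2n}$. For small $\eps$, we therefore have $\|\Theta\|_4\lesssim n^\eta$ with $\eta=1/100$.

\emph{Normal approximation.} For a vector $\bm F$ whose components each lie in one chaos, replacing $\bm F$ by a Gaussian vector with the same covariances changes $\Ex\,\psi(\bm F)$ by at most $\sum_{i,j}\{\Var(\nabla F_i^\top\Sigma\nabla F_j)\}^{1/2}$ \citep[Theorem~6.1.2 and its proof]{NP12}. For $\bm F=(A_k,M_k)_{k\le K}$, the Gaussian Poincar\'e inequality and~\eqref{eq:deriv} bound this by $O(K^2n^{2\eta-1/2})$.

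\emph{Passage to ranks.} It remains to show that $\Ex|\hat M_k-M_k|\lesssim n^{-1/25}$. Let $D_t=\sqrt n\,\partial_tM_k(\bm X)$. By Taylor's formula and~\eqref{eq:deriv},
\[
\hat M_k-M_k=n^{-1/2}\sum_tD_te_{R_t}+O\Big(n^{-1/2}\Theta\sum_ie_i^2\Big).
\]
The remainder has mean $O(n^{\eta-1/2}\log n)$ by~\eqref{eq:bahadur}.

Let $l=\lceil n^{1/6}\rceil$ and let $g:[0,1]\to[0,1]$ be $l$-Lipschitz. The sum $\sum_tD_tg(U_t)$ is centered by~\eqref{eq:grad}. Its gradient has norm $O(l\sqrt n\,\Theta)$, so its $L^2$ norm is $O(ln^{1/2+\eta})$ by the Poincar\'e inequality. Apply this to the $l$ functions that fall linearly from one to zero on an interval $[(j-1)/l,j/l]$. By~\eqref{eq:chernoff}, the largest number of $U_t$ in such an interval is $O(n/l)$ in $L^4$. Hence
\begin{equation}
\label{eq:partial}
\Big\|\sup_u\Big|\sum_tD_t\1(U_t\le u)\Big|\Big\|_2\lesssim n^{5/6+\eta}.
\end{equation}

Now cut $\{1,\dots,n\}$ into blocks of lengths between $b=\lceil n^{8/9}\rceil$ and $2b$. Let $\tilde e_i=0$ on the two extreme blocks. Elsewhere, let $\tilde e_i$ be the value of $e$ at the first index of the block of $i$. On these inner blocks, \eqref{eq:chernoff}, \eqref{eq:bahadur} and the bound on $(\Phi^{-1})''$ give $\|e_i-\tilde e_i\|_2\lesssim\sqrt b/\ib+\ib^{\,-2/3}$. Therefore $\sum_i\|e_i-\tilde e_i\|_2\lesssim\sqrt b\log n$. The sum of $\|\tilde e_i\|_2$ over one index per block is $O(\sqrt n/b)$. Using $|D_t|\lesssim\Theta$ for $e-\tilde e$ and~\eqref{eq:partial} for $\tilde e$, we conclude that
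\[
n^{-1/2}\,\Ex\Big|\sum_tD_te_{R_t}\Big|\lesssim n^{\eta-1/2}\sqrt b\log n+n^{5/6+\eta}/b\lesssim n^{\eta-1/18}\log n\lesssim n^{-1/25}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We apply~\eqref{eq:identity} with $G=\Phi$. We show that its first two terms are each at least $(\kappa/2)\log\log n-O(1)$, and that its right-hand side is at most $\kappa\log\log n+O(1)$. As the third term is non-negative, this proves the first assertion.

\emph{Lower bounds.} By data processing, it suffices to consider the laws of $(A_k,\hat M_k)_{k\le K}$ under $P$, $P_O\otimes P_R$ and $Q_O\otimes P_R$. By Proposition~\ref{prop:hermite}, applied also to white noise, all three are within $O(n^{-1/30})$ of Gaussian laws in the sense stated there. The three Gaussian laws have the same margin $\bm M^*$. Given $\bm M^*$, the other coordinates are independent, with laws $\mathcal N(M_k^*,1/J_k)$, $\mathcal N(0,L_k)$ and $\mathcal N(0,1)$, respectively. The Gaussian counterparts of the two terms are therefore
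\[
\frac12\sum_{k\le K}\log(L_kJ_k)\qquad\text{and}\qquad\frac12\sum_{k\le K}\{(J_k-1-\log J_k)+(L_kJ_k-1)\}.
\]
The second is at least the first, which is $(\kappa/2)\log\log n+O(1)$ by~\eqref{eq:LJ}.

To transfer these bounds, let $(\pi_1,\pi_2)$ be either pair of laws and $(\pi_1^*,\pi_2^*)$ its Gaussian counterpart. The function $q=\log(\mathrm d\pi_1^*/\mathrm d\pi_2^*)$ is a sum of $K$ bivariate quadratics with bounded coefficients. Let $\psi(\bm z)=q(\bm z)\chi\{|\bm z|^2/(BK)\}$, where $\chi$ is smooth and $\1_{[0,1]}\le\chi\le\1_{[0,2]}$ on $[0,\infty)$. If the constant $B$ is large, $\pi_1^*(|\bm z|^2>BK)\le e^{-K}$, so that $\int\psi\,\mathrm d\pi_1^*\ge\KL(\pi_1^*\|\pi_2^*)-O(1)$. Also, $\int e^\psi\mathrm d\pi_2^*\le2$ because $e^\psi\le e^q+1$. The derivatives of order at most two of $\psi$ and $e^\psi$ are bounded by $e^{CK}\le n^{C\eps}$, with $C$ independent of $\eps$. Choosing $C\eps<1/30$, the Donsker--Varadhan inequality yields
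\[
\KL(\pi_1\|\pi_2)\ge\int\psi\,\mathrm d\pi_1-\log\int e^\psi\mathrm d\pi_2\ge\KL(\pi_1^*\|\pi_2^*)-O(1).
\]

\emph{The right-hand side.} With $\bm\Delta=\bm X'-\bm X$, it equals
\begin{equation}
\label{eq:three}
\frac12\sum_t(\Omega_{tt}-1)\Ex\Delta_t^2+\frac12\sum_{s\ne t}\Omega_{st}\Ex(\Delta_s\Delta_t)+\Ex\{\bm\Delta^\top(\Omega-\mathrm{Id})\bm X\}.
\end{equation}
For the first term, apply~\eqref{eq:bahadur} to both samples:
\[
\Ex(X'_{(i)}-X_{(i)})^2=\frac{\Var\,N(u_i)+nu_i(1-u_i)}{n^2\phi(x_i)^2}+O(\ib^{\,-7/6}).
\]
The covariance of $\1(X_0\le x)$ and $\1(X_j\le x)$ is the integral of the bivariate normal density at $(x,x)$ over correlations from $0$ to $\rho_j$. For $j\ne0$, it is thus $O\{|\rho_j|e^{-x^2/(1+\bar\rho)}\}$. So $\Var\,N(u)=nu(1-u)+O\{nw(u)^{1+c}\}$ for some $c>0$. Summing over $i$ and using Mills' ratio,
\[
\Ex|\bm\Delta|^2=2\int_{-x_n}^{x_n}\frac{\Phi(x)\{1-\Phi(x)\}}{\phi(x)}\,\mathrm dx+O(1)=2\log\log n+O(1).
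\]
By~\eqref{eq:omega}, the first term of~\eqref{eq:three} is at most $\kappa\log\log n+O(1)$.

For the second term, \eqref{eq:envelope} gives $|\Delta_t|\le\Xi\,n^{-1/2}w(U_t)^{-1/2-\gamma}$. For $s\ne t$, $\Ex\exp\{c(X_s^2+X_t^2)\}$ is uniformly bounded when $c<1/(2+2\bar\rho)$, and this threshold exceeds $1/4$. Hence, for small $\gamma$,
\begin{equation}
\label{eq:joint}
\sup_{s\ne t}\big\|\{w(U_s)w(U_t)\}^{-1/2-\gamma}\big\|_{1+\gamma}<\infty .
\end{equation}
H\"older's inequality gives $\Ex|\Delta_s\Delta_t|\lesssim1/n$, so the second term is $O(1)$.

For the third term, let $a(i)=\Ex X'_{(i)}$. Since $(\Omega-\mathrm{Id})\bm X=(\mathrm{Id}-\Sigma)\bm Y$ and $\mathrm{tr}(\mathrm{Id}-\Sigma)=0$, the term equals $-\sum_{s\ne t}\rho_{s-t}\Ex\{Y_sa(R_t)\}$. Let $R_t^s$ be the rank of $X_t$ once $X_s$ is replaced by zero. The centered variable $Y_s$ is independent of $(X_j)_{j\ne s}$, so $\Ex\{Y_sa(R_t^s)\}=0$. The two ranks differ only if $X_t$ lies between $0$ and $X_s$. In that case they differ by one and $w(U_s)\le w(U_t)$. As $\Phi^{-1}(u)$ is a Lipschitz function of $\log\{u/(1-u)\}$, we have $a(i+1)-a(i)\lesssim1/i+1/(n-i)$. With~\eqref{eq:envelope}, this gives
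\[
|a(R_t)-a(R_t^s)|\le\Xi\,n^{-1}\{w(U_s)w(U_t)\}^{-1/2}.
\]
By~\eqref{eq:joint}, $\Ex\{Y_sa(R_t)\}=O(1/n)$, so the third term is $O(1)$ too.

\emph{Singularity.} Fix $k_0$ and pass to a subsequence along which the $L_k$ and $J_k$, $k\le k_0$, converge. Then $(A_k,\hat M_k)_{k\le k_0}$ converges weakly to independent Gaussian pairs with squared correlations $c_k^2=\kappa/k+O(k^{-2})$. The Hellinger affinity of such a pair with the product of its margins is $(1-c_k^2)^{1/4}(1-c_k^2/4)^{-1/2}\le e^{-c_k^2/8}$. If $\kappa>0$, the product of these affinities tends to zero as $k_0\to\infty$. The assertion follows because total variation distance is weakly lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tear}]
Cut the series into increasing \emph{runs} just before each $t\ge2$ with $B_t=0$, and let $\bm B=(B_2,\dots,B_n)$. Put $X_{(0)}=0$ and $\Gamma_k=X_{(n-k+1)}-X_{(n-k)}$, so that $\bm\Gamma$ is equivalent to $\bm O$. Let $Z_k$ be the number of runs that contain one of the $k$ largest observations.

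The sum of the $\eps_t$ is the sum of the maxima of the runs, which is $\sum_kZ_k\Gamma_k$. Hence, given $(\bm B,\bm R)$, the $\Gamma_k$ are independent and exponential with rates $Z_k$. Each admissible value of $(\bm B,\bm R)$ has probability $\alpha^{n-Z_n}(1-\alpha)^{Z_n-1}/\prod_kZ_k$. Now insert the observations in decreasing order. The $k$th either opens a new run, in one of $Z_{k-1}+1$ positions, or is put in front of one of $Z_{k-1}$ runs. In both cases there are $Z_k$ choices, so the product cancels. Thus $\bm Z$ is a random walk from $Z_1=1$ with Bernoulli$(1-\alpha)$ steps.

It follows that $\Ex Z_k^{-1}=(1-\alpha^k)/\{(1-\alpha)k\}$ and $\Ex Z_k^{-2}\lesssim k^{-2}$. Proposition~\ref{prop:channel} applies with $\mu=1-\alpha$, $\sigma^2=\alpha(1-\alpha)$ and $\lambda_n\sim(\log n)/(1-\alpha)$. It gives the stated equivalent for $I(\bm Z;\bm\Gamma)=I_n+I(\bm B;\bm\Gamma\mid\bm R)$.

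It remains to show that the last term is $o(\log n)$. For any positive rank statistics $\tilde Z_k$, comparison with independent exponentials of rates $\tilde Z_k$ gives
\begin{equation}
\label{eq:hidden}
I(\bm B;\bm\Gamma\mid\bm R)\le\sum_{k=1}^n\Ex\frac{(\tilde Z_k-Z_k)^2}{\tilde Z_kZ_k}.
\end{equation}
The variable $Z_k$ counts the ends of runs among the $k$ largest observations. An end at time $t$ is visible from the ranks if $t=n$ or $X_{t+1}<X_t$. Otherwise $B_{t+1}=0$ and $\eps_{t+1}>X_t$, and we call it hidden. Write $Z_k=Z_k'+Z_k''$ for the visible and hidden counts.

Let $N(u)$ count the times with $e^{-(1-\alpha)X_t}\le u$, and let $N''(u)$ count the hidden ends among them. Up to $O_\Pr(1)$, we may compute both from the stationary chain. Their means are then $nu$ and $n\,m(u)$, where $m(0)=0$ and $m'(u)=(1-\alpha)u^{1/(1-\alpha)}\le u$. Their variances are bounded by a constant times their means, because the chain is uniformly mixing at a geometric rate.

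Let $k\to\infty$ with $k/n\to0$. By Chebyshev's inequality, $Z_k''$ lies between the two values $N''\{(k\pm y\sqrt k)/n\}$ with probability $1-O(y^{-2})-o(1)$. For fixed $y$, both are $n\,m(k/n)+o_\Pr(\sqrt k)$. The rank statistic $Z_k'+n\,m(k/n)$ therefore equals $Z_k+o_\Pr(\sqrt k)$. Let $\tilde Z_k$ be its projection onto $\{x\ge1:|x-\Ex Z_k|\le y\sqrt k\}$.

For fixed $y$, binomial moment bounds show that $k$ times the $k$th random variable in~\eqref{eq:hidden} is bounded in $L^2$, uniformly in $k$ and $n$. As $k\to\infty$ and $k/n\to0$, the upper limit of its mean is thus at most $\mu^{-2}\Ex(\sigma|W|-y)_+^2$, with $W$ standard normal. Divide~\eqref{eq:hidden} by $\log n$, let $n\to\infty$ and then let $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
For $k\le N=n-1$, let $\Gamma_k=X_{(k+1)}-X_{(k)}$, and let $Z_k$ be the number of $t<n$ with $\min(R_t,R_{t+1})\le k<\max(R_t,R_{t+1})$. Then $\sum_{t\ge2}|\eps_t|=\sum_kZ_k\Gamma_k$. So, given $\bm R$, the $\Gamma_k$ are independent and exponential with rates $Z_k$, and each rank vector has probability $\prod_k(2Z_k)^{-1}$, as found by \cite{Den19}. The vector $\bm O$ is a function of $(\bm\Gamma,R_1,X_1)$, and $X_1$ is independent of $(\bm\Gamma,\bm R)$. Hence $0\le I_n-I(\bm Z;\bm\Gamma)\le\log n$.

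By Donsker's theorem and Doob's inequality, $\lambda_n=\Ex(X_{(n)}-X_{(1)})\sim4\sqrt{n/\pi}$. Let $\nu$ put masses $1/4,1/2,1/4$ on $-2,0,2$, so that $a=\sqrt2$. The result follows from Proposition~\ref{prop:channel} once Condition~\ref{cond:walk} is checked.

\emph{Small rates.} For fixed $z_0$, $\Ex\sum_kZ_k^{-1}\1(Z_k\le z_0)$ is the expected Lebesgue measure of the levels crossed between one and $z_0$ times. At the first crossing of a level, the overshoot is standard exponential. Since the walk oscillates, it crosses that level $z_0$ more times within $T$ steps, except with a probability $\delta_T\to0$ that depends neither on the level nor on the time. The levels first crossed during the last $T$ steps have expected measure at most $T$. Therefore $\Ex\sum_kZ_k^{-2}\le(\delta_T+1/z_0)\lambda_n+T$. As $z_0$ and $T$ are arbitrary, this sum is $o(\lambda_n)$.

\emph{The law of the rates.} We use the insertion coding of permutations \citep{FV79}. Call the maximal intervals of $\{t:R_t>k\}$ \emph{holes}. If $b$ of them contain time $1$ or $n$ and $j$ do not, then $z=Z_k=2j+b$. A rank vector is specified by stating, for each successive rank, the hole in which it falls and whether the parts of that hole to its left and right are empty. The increments $2$, $0$ and $-2$ arise in $j+b$, $2j+b$ and $j$ ways, and they preserve $b$. The increments $1$ and $-1$ arise in $b$ ways each, and they lower $b$ by one. Initially $b=Z_1$, so $b$ is a function of the past of $\bm Z$ and there are at most two odd increments.

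Set $Z_n=0$. Up to an initial factor of one or two, the probability of a path of $\bm Z$ is thus the product over its steps of the weights
\[
\frac{z+b}{4z},\quad\frac12,\quad\frac{z-b}{4z}\quad\text{for the increments }2,0,-2,\qquad\frac b{2z}\quad\text{for the increments }\pm1.
\]
The first three weights add up to one. Let $\tilde\nu_k$ be the law that multiplies them by $1-1/n$ and puts mass $1/(2n)$ on each of $\pm1$. The density of the law of $\bm Z$ with respect to the process with these transitions, started uniformly on $\{1,2\}$, is $O(n^2)$. The chain rule then gives $\sum_k\Ex\,\KL(\nu_k\|\tilde\nu_k)\lesssim\log n$. By the triangle inequality for the Hellinger distance, $\theta_k\lesssim\KL(\nu_k\|\tilde\nu_k)+Z_k^{-2}+1/n$ for $k<N$. Hence $\Ex\sum_k\theta_k=o(\lambda_n)$.
\end{proof}

\end{document}
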